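\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\vb}{\bar v}
\allowdisplaybreaks

\title{Contextual Multinomial Logit Bandits without Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for contextual multinomial logit (MNL) bandits learn a model of the customers' values. When the values are adversarial, regret against even the best fixed assortment is exponential in the assortment size $K$. We show that a value model is nevertheless unnecessary: a class $\Pi$ containing one good \emph{policy} is enough. Let the values of the $N$ items be arbitrary numbers in $[0,\vb]$, where no-purchase has value $1$, and let $\App$ be the regret of the best policy against the round-by-round optimum. For constant $\vb<1$ we obtain regret $\order(K^2\App+K\sqrt{NT\log|\Pi|\log (eK)})$. The second term is minimax optimal for long horizons up to factors logarithmic in $N$, and the factor $K^2$ is optimal among algorithms with a $\sqrt N$ dependence. For $\vb=1$ we obtain bounds of the same type with larger polynomial factors. For every $\vb>1$, no algorithm has regret $\mathrm{poly}(N,\log|\Pi|)\sqrt T$, even when $\App=0$. The customary assumption that no-purchase is the most likely outcome is thus the exact boundary for guarantees of this form.
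\end{abstract}

\section{Introduction}\label{sec:intro}

In an MNL bandit, a seller repeatedly offers at most $K$ of $N$ items, and a customer buys one of them, or nothing, with probability proportional to its value. \citet{zhang2024} extended the contextual version of this problem from linear models to general ones. They assume that the values equal $f^\star(x)\in[0,1]^N$, where $x$ is the observed context and $f^\star$ belongs to a known class $\calF$.

This assumption asks for a correct prediction of every customer's value for every item. It fails if two customers with the same context differ at all, even when the same assortment is best for both. For ordinary contextual bandits there is a classical alternative: EXP4 \citep{auer2002} needs only a class of policies. For assortments this route has appeared closed. \citet{han2021} proved that with adversarial values in $[0,1]$, competing with the best \emph{constant} policy already costs $\Omega_K(\sqrt{N^KT})$.

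\paragraph{Contributions.}
We measure regret against the optimal assortment of each round, as \citet{zhang2024} do, but we let an adversary choose the values. The learner has a finite policy class $\Pi$, whose best member has regret $\App$. We ask for guarantees of the form
\begin{equation}\label{eq:goal}
\Reg\le \alpha\cdot\App+\mathrm{poly}(N,\log|\Pi|)\cdot\sqrt T .
\end{equation}
The result of \citet{han2021} excludes $\alpha=1$. We prove that \eqref{eq:goal} is achievable for some $\alpha$ independent of $T$ \emph{if and only if} the bound $\vb$ on the values is at most $1$.

Section~\ref{sec:upper} gives the algorithms. They never estimate the reward of a policy. They estimate the total gain from all single swaps that move the offered assortment toward the policy's recommendation, which an exchange inequality (Lemma~\ref{lem:exchange}) relates to regret. Section~\ref{sec:lower} gives the lower bounds. They rest on a way to erase all information in the identity of the purchased item (Lemma~\ref{lem:embed}), and on a mixture of customers for which no bounded number of swaps makes visible progress (Lemma~\ref{lem:flat}). Table~\ref{tab:res} lists the results. Three points stand out.
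\begin{itemize}
\item \emph{No realizability assumption is needed.} For $\vb\le1$, the approximation error is multiplied by a factor that depends on $K$ but not on $N$.
\item \emph{Below the threshold the bounds are tight.} For constant $\vb<1$ and $\App=0$, the minimax regret for long horizons is $K\sqrt{NT\log|\Pi|}$, up to factors logarithmic in $N$.
\item \emph{The threshold is sharp.} Allowing values up to $1.001$ makes the coefficient of $\sqrt T$ superpolynomial, even when a fixed assortment is optimal for every customer.
\end{itemize}
Our results are statistical, and we do not claim computational efficiency. The lower bounds hold for $T$ beyond a threshold that we do not quantify. We do not determine the optimal powers of $K$ at $\vb=1$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\caption{Regret against the round-by-round optimum. Values are adversarial except in the first row. Factors depending only on $\vb$ are suppressed, and lower bounds are for large $T$.}\label{tab:res}
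\begin{tabular}{|c|l|l|}
\hline
Values & Regret & Reference\\\hline
$f^\star(x_t)$, $\vb=1$ & $\order(K^{2.5}\sqrt{NT\log|\calF|})$ & \citet{zhang2024}\\\hline
$\vb=1$ & $\App+\Omega_K(\sqrt{N^KT})$ & \citet{han2021}\\\hline\hline
$\vb<1$ & $\order(K^2\App+K\sqrt{NT\log|\Pi|\log(eK)})$ & Theorem~\ref{thm:sub}\\
 & $\Omega(K\sqrt{NT\log|\Pi|/\log N})$ with $\App=0$ & Theorem~\ref{thm:lower}\\\hline
$\vb=1$ & $\order(K^3\App+\min\{K^{2.5}N,K^4\sqrt{N\log T}\}\sqrt{T\log|\Pi|})$ & Theorem~\ref{thm:crit}\\\hline
$\vb>1$ & $N^{\omega(1)}\sqrt T$ is unavoidable, with $\App=0$ & Theorem~\ref{thm:threshold}\\\hline
\end{tabular}
\end{table}

\paragraph{Related works.}
MNL bandits go back to \citet{rusmevichientong2010} and \citet{agrawal2019}. With fixed values, the condition $\vb\le1$ can be dropped at a polynomial price \citep{agrawal2019,saha2024}. For linear value models, \citet{lee2024,lee2025} give nearly optimal rates. For general reward models in semi-bandits, see \citet{qin2026}. \citet{chen2019} and \citet{foussoul2023} let the values deviate or drift, and pay for the number or size of the deviations. We pay only for the revenue that a good policy loses. \citet{cesabianchi2026} extend the exponential lower bound of \citet{han2021} to a related model.

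Several ingredients have precedents. Local search solves the static MNL problem \citep{farias2011}. \citet{foster2021} use swaps as exploratory actions for submodular contextual bandits, with a realizable reward model and an approximate benchmark. Our exchange inequality is a discrete analogue of weak quasi-convexity \citep{hardt2018}. Playing a stationary distribution is the device of \citet{blum2007} for swap regret. Our second estimator is a discrete form of the Mecke formula \citep{last2017}. Building indistinguishable mixtures of customers by duality follows \citet{han2021}, but our mixtures must keep one assortment optimal for each individual customer. Taking products over contexts follows \citet{agarwal2012}.

\section{Notations and Preliminary}\label{sec:prelim}

\paragraph{Notations.} We write $[N]=\{1,\dots,N\}$, $v(S)=\sum_{i\in S}v_i$, $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. Let $\calS$ be the family of subsets of $[N]$ of size at most $K\le N$.\footnote{If the empty set is forbidden, offer any item in its place and report reward zero to the algorithm.}

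In round $t$, an adversary that sees the past chooses a context $x_t$, rewards $r_t\in[0,1]^N$ and values $v_t\in[0,\vb]^N$. The learner sees $(x_t,r_t)$, offers $S_t\in\calS$, observes $i_t\sim\mu(S_t,v_t)$ and earns $r_{t,i_t}$. With the conventions $v_0=1$ and $r_0=0$ for no-purchase,
\[
\mu_i(S,v)=\frac{v_i}{V(S)}\quad(i\in S\cup\{0\}),\qquad V(S)=1+v(S),\qquad R(S,v,r)=\sum_{i\in S}\mu_i(S,v)r_i .
\]
When $v$ and $r$ are clear we write $R(S)$, $\lambda=\max_{S\in\calS}R(S)$ and $\gap(S)=\lambda-R(S)$. A subscript $t$ refers to round $t$. A policy maps $(x,r)$ to an element of $\calS$. The learner knows $\vb$, $T\ge2$ and a finite class $\Pi$ with $|\Pi|\ge2$. Define
\[
\Reg=\E\sum_{t=1}^T\gap_t(S_t),\qquad \App=\min_{\pi\in\Pi}\E\sum_{t=1}^T\gap_t(\pi(x_t,r_t)).
\]
If $v_t=f^\star(x_t)$ with $f^\star\in\calF$, the greedy policies of $\calF$ form a class with $|\Pi|\le|\calF|$ and $\App=0$. The condition $\App=0$ is much weaker than this. With equal rewards, for instance, it only asks that some policy name the $K$ most valued items.

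For the upper bounds we add $K$ dummy items of value and reward zero, and pad each assortment to size exactly $K$ with the first few dummies. A padded set $S$ admits $KN$ \emph{swaps} $e=(j,i)$ with $j\in S$ and $i\notin S$. We write $S^e=S\setminus\{j\}\cup\{i\}$.

\section{Contextual MNL Bandits with a Policy Class}\label{sec:upper}

Algorithm~\ref{alg:main} runs exponential weights on estimated scores. Its problem-specific part is a \emph{sampling rule}. The rule receives the rewards $r$, the recommendations $(A_\pi)_{\pi\in\Pi}$ and a distribution $p$ with full support on $\Pi$. It offers a random set $S$, observes the realized reward $Y$, and returns a score $g_\pi$ for each policy.

\begin{definition}\label{def:valid}
A sampling rule is $(\alpha,W)$-valid, with $W\ge1$, if it comes with numbers $s_\pi\ge0$, determined by its input, such that for every admissible $v$:
\begin{itemize}
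\item[(i)] $\E g_\pi\ge\lambda-\alpha\cdot\gap(A_\pi)$ for all $\pi$;
\item[(ii)] $\sum_\pi p_\pi\E g_\pi\le\E R(S)+1/T$;
\item[(iii)] $\E g_\pi^2\le s_\pi^2$ for all $\pi$, and $\sum_\pi p_\pi s_\pi^2\le W$.
\end{itemize}
\end{definition}

\begin{algorithm}[t]
\caption{Contextual MNL Algorithm with a Policy Class}\label{alg:main}
Input: an $(\alpha,W)$-valid sampling rule. Set $\eta=\sqrt{\log|\Pi|/(WT)}$ and let $p_1$ be uniform on $\Pi$.

For $t=1,\dots,T$:
\begin{enumerate}
\item Receive $(x_t,r_t)$. Run the rule on $r_t$, $(\pi(x_t,r_t))_\pi$ and $p_t$, obtaining $(g_\pi,s_\pi)_\pi$.
\item If $\eta s_\pi\le1$, let $\hat g_{t,\pi}$ be $g_\pi$ clipped to $[-1/\eta,1/\eta]$, plus $\eta s_\pi^2$. Otherwise let $\hat g_{t,\pi}=1$.
\item Update $p_{t+1,\pi}\propto p_{t,\pi}\exp(\eta\hat g_{t,\pi})$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:hedge}
Algorithm~\ref{alg:main} ensures $\Reg\le\alpha\,\App+8\sqrt{WT\log|\Pi|}+1$. Condition (i) is needed only for one policy attaining $\App$.
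\end{lemma}

The score need not estimate $R(A_\pi)$, and this freedom lets us avoid the lower bound of \citet{han2021}. For a current set $S$, a target $A$ and a function $f$ on sets, put $m=|S\setminus A|$ and
\[
\Gamma_f(S,A)=\sum_{e}w(S,A;e)\big(f(S^e)-f(S)\big),\qquad w(S,A;(j,i))=\beta_j\one[j\in S\setminus A,\ i\in A\setminus S].
\]
We use two choices of $\beta$. The \emph{plain} weights are $\beta_j=1$. The \emph{tilted} weights give the $s$-th lowest-reward item of $S\setminus A$ the weight $\beta_j=1-(s-1)/(6m^2)$. Ties in reward are always broken by index.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
We have $R(S)+\Lambda\,\Gamma_R(S,A)\ge\lambda-3\Lambda K\,V(A)\,\gap(A)$ in each of the following cases.
\begin{itemize}
\item[(a)] The weights are plain, $\Lambda=1/\sigma$ with $\sigma\in(0,1]$, and $v_j\le(1-\sigma)V(S\cap A)$ for all $j\in S\setminus A$.
\item[(b)] The weights are tilted, $\Lambda=6K$, all values are at most $1$, and $\min_{i\in A}r_i\le\min_{j\in S}r_j$.
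\end{itemize}
\end{lemma}

An example explains the role of the value $1$. Suppose $V(A)\approx1$ and $S$ contains two unwanted items. One has a tiny value and a poor reward. The other has value $\vb$ and reward $\lambda$, so it dilutes the harm done by the first. In suitable units, removing the first gains $1/(1+\vb)$ and removing the second loses $\vb/(1+\vb)$. The total has the sign of $1-\vb$.

It remains to estimate the left side of Lemma~\ref{lem:exchange} while meeting condition (ii). Proofs not given in this section are in Appendix~\ref{app:upper}.

\subsection{A Simple Rule via a Stationary Swap Chain}\label{sec:chain}

A distribution $P$ on policies defines a Markov chain on padded sets. From $S$ it applies the swap $e$ with probability $\bar w(S;e)/K^2$, where $\bar w(S;e)=\E_{\pi\sim P}w(S,A_\pi;e)$, and otherwise it stays. Let $Z_\pi(S)=\sum_ew(S,A_\pi;e)\le K^2$. For one step from $S$ to $S'$, let $X_\pi=K^2w(S,A_\pi;e)/\bar w(S;e)$ if the swap $e$ was applied, and $X_\pi=0$ if none was. Given $S$, for every $f$ and every $\pi$ in the support of $P$,
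\begin{gather}
\E[f(S')X_\pi]=\Gamma_f(S,A_\pi)+f(S)Z_\pi(S),\qquad \E_{\pi\sim P}\E X_\pi^2\le K^3N,\label{eq:onestep}\\
\E_{\pi\sim P}\Gamma_f(S,A_\pi)=K^2\,\E[f(S')-f(S)].\label{eq:drift}
\end{gather}
The inequality holds because $w^2\le w$, so each of the $KN$ swaps contributes at most $K^2$.

The \emph{stationary rule} partitions $\Pi$ into $L$ cells according to the current recommendations. For a cell $c$, let $P_c$ be $p$ conditioned on $c$. Let $\nu_c$ be a stationary distribution of the chain of $P_c$, supported on sets reachable from some $A_\pi$ with $\pi\in c$. Such sets contain every item common to the recommendations in $c$, and no item outside their union. The rule draws $c$ with probability $p(c)$. It then draws the offer $S\sim\nu_c$ jointly with numbers $(D_\pi)_{\pi\in c}$ that satisfy, for every $f$,
\begin{equation}\label{eq:D}
\E[f(S)D_\pi]=\E\,\Gamma_f(S,A_\pi),\qquad \E_{\pi\sim P_c}\E D_\pi^2\le\Xi .
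\end{equation}
It returns $g_\pi=Y(1+\Lambda D_\pi)/p(c)$ for $\pi\in c$, and $g_\pi=0$ for $\pi\notin c$.

\begin{lemma}\label{lem:stationary}
For the stationary rule, $\E g_\pi=\E_{S\sim\nu_c}[R(S)+\Lambda\Gamma_R(S,A_\pi)]$, where $c$ is the cell of $\pi$. Conditions (ii) and (iii) hold with $W=L(1+\Lambda^2\Xi)$.
\end{lemma}

The simplest way to meet \eqref{eq:D} is to reach $S$ by one step from a sample of $\nu_c$, and to set $D_\pi=X_\pi-Z_\pi(S)$. By \eqref{eq:onestep} and stationarity, this works for both kinds of weights with $\Xi=K^3N+K^4\le2K^3N$.

\subsection{Reusing Earlier Swaps Gives the Optimal Rate}\label{sec:reuse}

The one-step estimator credits the observed reward to the last swap only. However, many of the last $K$ swaps commute with everything after them, so any of these could have been last. Sharing the credit among them saves almost a factor of $K$ in variance.

\begin{lemma}\label{lem:reuse}
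For plain weights, \eqref{eq:D} can be met with $\Xi=6K^2N\log(eK)$.
\end{lemma}

\begin{theorem}\label{thm:sub}
If $\vb<1$, Algorithm~\ref{alg:main} with the stationary rule ensures
\[
\Reg=\order\bigg(\frac{K^2\,\App+K\sqrt{NT\log|\Pi|\log(eK)}}{1-\vb}\bigg).
\]
\end{theorem}
\begin{proof}
Use one cell, plain weights and $\Lambda=1/(1-\vb)$. Since $V(A)\le2K$, Lemma~\ref{lem:exchange}(a) gives condition (i) with $\alpha=6\Lambda K^2$. Now apply Lemmas~\ref{lem:hedge}, \ref{lem:stationary} and~\ref{lem:reuse}.
\end{proof}

The same rule handles unbounded values if some policy is exactly optimal and never recommends a redundant item. Theorem~\ref{thm:threshold} will show that this result cannot be made robust.

\begin{theorem}\label{thm:minimal}
Let the values be arbitrary nonnegative numbers. Suppose some $\pi^\star\in\Pi$ recommends an inclusion-minimal optimal assortment in every round. Then Algorithm~\ref{alg:main} with a suitable stationary rule ensures $\Reg=\order(KN^{3/2}\sqrt{T\log|\Pi|\log(eK)})$.
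\end{theorem}

\subsection{The Boundary Case}\label{sec:crit}

At $\vb=1$ we must use Lemma~\ref{lem:exchange}(b). It tests a policy only from sets with no item cheaper than the policy's cheapest item. One way to arrange this is to group policies by their cheapest item, at the cost of $\order(N)$ cells. Another is to replace the stationary chain by a single sweep, in which policies act in decreasing order of their lowest reward. The two rules give the two terms of the minimum below.

\begin{theorem}\label{thm:crit}
If $\vb=1$, Algorithm~\ref{alg:main} with the better of these two rules ensures
\[
\Reg=\order\Big(K^3\,\App+\min\big\{K^{2.5}N,\ K^4\sqrt{N\log T}\big\}\sqrt{T\log|\Pi|}\Big).
\]
\end{theorem}

\section{Lower Bounds and the Threshold}\label{sec:lower}

Our algorithms use the purchase only through its reward. We first show that an adversary can make the rest of the feedback useless.

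Let $K\ge2$ and $b=\min\{\vb,1\}$. Fix rewards such that one item $h$ has reward $1$ and the others have distinct rewards in $(0,1)$. Let $\calS_0$ be the family of $K$-subsets of $[N]$ that contain $h$. A \emph{plant} $\theta$ consists of a set $A_\theta\in\calS_0$ and a finitely supported nonnegative measure $M_\theta$ on $[0,\vb]^N$, of any total mass. Its gap profile is $G_\theta(S)=\int\gap(S)\,dM_\theta(v)$.

\begin{lemma}\label{lem:embed}
Let $\theta$ be uniform on a finite list $\Theta$ of plants, and suppose $\E_\theta(1-G_\theta(S))^2\le\chi\le1/16$ for all $S\in\calS_0$, where $\chi>0$. Take $d$ contexts, and let $\Pi$ consist of all maps from contexts to $\{A_\theta:\theta\in\Theta\}$. Put $T'=\lfloor T/d\rfloor$ and $\varepsilon=\sqrt{b/(256\chi T')}$. For all sufficiently large $T$, every algorithm has an instance with
\[
\Reg\ge\varepsilon dT'/8\qquad\text{and}\qquad \App\le\varepsilon dT'\max_\theta G_\theta(A_\theta).
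\]
The instance is oblivious, and the values are i.i.d.\ within each context.
\end{lemma}

The proof, in Appendix~\ref{app:lower}, adds customers for whom all of $\calS_0$ is optimal. They contribute no regret on $\calS_0$, but their purchases can cancel every signal except the mean reward. So we only need gap profiles that are nearly constant on typical sets.

\subsection{Tightness below the Threshold}

\begin{theorem}\label{thm:lower}
For every $\vb>0$ there are constants $c_1,N_0>0$ such that the following hold.
\begin{itemize}
\item[(a)] Let $N\ge N_0$, $2\le K\le N/2$ and $Q\ge N^7$. There is a class with $|\Pi|\le Q$ such that, for all sufficiently large $T$, every algorithm has $\Reg\ge c_1K\sqrt{NT\log Q/\log N}$ on some instance with $\App=0$.
\item[(b)] Let $K\ge2$ and $N\ge4K^2$. There is a class of constant policies with the following property. If $\Reg\le\alpha\,\App+\gamma\sqrt T$ is achievable for all $T$, then $\alpha\ge c_1K^2$ or $\gamma\ge c_1N/K^2$.
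\end{itemize}
\end{theorem}

Part (b) shows that the factor $K^2$ in Theorem~\ref{thm:sub} cannot be reduced unless the dependence on $N$ grows from $\sqrt N$ to $N$.

\subsection{Impossibility above the Threshold}

Fix $\kappa>1$. Call a function of binary variables \emph{$\kappa$-logit} if it is a finite nonnegative combination of functions $z\mapsto1/(1+\sum_ac_az_a)$ with all $c_a\in[0,\kappa]$. Think of $z_a$ as indicating that the $a$-th unwanted item is offered, with the items sorted by increasing reward. A term $z_j/(1+\sum_{a>j}c_az_a)$ then describes a customer for whom item $j$ is harmful and later items dilute the harm. Such terms can be combined so that the benefit of removing any few unwanted items is almost exactly cancelled.

\begin{lemma}\label{lem:flat}
For every $\kappa>1$ and integer $q\ge1$ there are $C,\gamma>0$ with the following property. For every odd $m$ there are $\kappa$-logit functions $\phi_j(z_{j+1},\dots,z_m)$ such that $f(z)=\sum_{j=1}^mz_j\phi_j$ satisfies $f\le C$ everywhere, and $|f(z)-1|\le Ce^{-\gamma m}$ whenever $z$ has at most $q$ zeros.
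\end{lemma}

\begin{theorem}\label{thm:threshold}
Fix $\vb>1$ and an integer $p\ge1$. There are arbitrarily large $N$, a capacity $K<N$, and a class of constant policies with $\log|\Pi|=\order(\log^2N)$ for which the following holds. For all sufficiently large $T$, every algorithm has $\Reg\ge N^p\sqrt T$ on some i.i.d.\ instance with $\App=0$.
\end{theorem}

Together with Theorem~\ref{thm:crit}, this proves that \eqref{eq:goal} is achievable exactly when $\vb\le1$. The instances contain zero values. For fixed $T$, raising these to a tiny positive number changes $\Reg$ and $\App$ arbitrarily little. Hence \eqref{eq:goal} also fails for strictly positive values, for every finite $\alpha$. The theorem does not exclude slower rates such as $\mathrm{poly}(N,\log|\Pi|)\,T^{2/3}$, and we leave that question open.

\appendix
\section{Omitted Details in Section~\ref{sec:upper}}\label{app:upper}

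\subsection{Proof of Lemma~\ref{lem:hedge}}
If $\eta>1$ the claimed bound exceeds $T$, so assume $\eta\le1$. Condition on the past and on the adversary's choice in the current round. We claim that
\[
\min\{\E g_\pi,1\}\le\E\hat g_\pi\le\E g_\pi+2\eta s_\pi^2,\qquad \E\hat g_\pi^2\le4s_\pi^2,\qquad \eta\hat g_\pi\le2 .
\]
If $\eta s_\pi\le1$, this holds because clipping changes $g_\pi$ by at most $\eta g_\pi^2$, and $\E\hat g_\pi^2\le2s_\pi^2+2\eta^2s_\pi^4$. Otherwise $\hat g_\pi=1\le s_\pi$ and $1-\E g_\pi\le2s_\pi\le2\eta s_\pi^2$.

Since $e^z\le1+z+\frac54z^2$ for $z\le2$, the usual potential argument gives, for every $\pi^\star$,
\[
\sum_t\hat g_{t,\pi^\star}\le\frac{\log|\Pi|}{\eta}+\sum_t\sum_\pi p_{t,\pi}\Big(\hat g_{t,\pi}+\tfrac54\eta\hat g_{t,\pi}^2\Big).
\]
Take expectations. Apply (i) to $\pi^\star$ on the left, using $\lambda\le1$, and apply (ii) and (iii) on the right. This gives $\Reg\le\alpha\,\App+\log|\Pi|/\eta+7\eta WT+1$. \qed

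\subsection{Proof of Lemma~\ref{lem:exchange}}
The case $S=A$ is trivial. Otherwise let $J=S\setminus A$, $I=A\setminus S$, $m=|I|=|J|\ge1$ and $V=V(S)$.

\paragraph{Linearization.} Put $y_i=v_i(r_i-\lambda)$. For every padded set $U$, define
\[
\Delta(U)=\lambda-y(U)=V(U)\,\gap(U)\ge0 .
\]
An optimal padded set $S^\star$ has $\Delta(S^\star)=0$, so it consists of $K$ largest entries of $y$. Let $u$ be the $K$-th largest entry. The dummies ensure $u\ge0$. Subtracting $u$ from each term of $y(S^\star)-y(A)$ gives
\begin{equation}\label{eq:DeltaA}
\Delta(A)=\sum_{i\in A}(u-y_i)_++\sum_{j\notin A}(y_j-u)_+ .
\end{equation}
Let $d_i=y_i-u$ for $i\in I$ and $d_j=u-y_j$ for $j\in J$. With $\ell$ ranging over $I\cup J$,
\[
\Delta(S)=\Delta(A)+\sum_\ell d_\ell,\qquad \Delta(S^{(j,i)})=\Delta(S)-d_i-d_j,\qquad \sum_\ell(d_\ell)_-\le\Delta(A).
\]
Define $a_{ji}=(v_j-v_i)_+/(V-v_j+v_i)\le v_j/(V-v_j)$, and let $a=\sum_{j\in J,i\in I}a_{ji}$. Since $V/V(S^{(j,i)})\le1+a_{ji}$ and $\Delta(S^{(j,i)})\ge0$,
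\[
V\cdot\big(R(S^{(j,i)})-R(S)\big)\ge d_i+d_j-a_{ji}\Big(\Delta(A)+\sum_{\ell\ne i,j}d_\ell\Big).
\]
Summing over $(j,i)\in J\times I$ with the weights $\beta_j\le1$ yields
\begin{equation}\label{eq:lin}
V\,\Gamma_R(S,A)\ge\sum_\ell c_\ell d_\ell-a\Delta(A),\qquad c_\ell=\sum_{(j,i):\,\ell\in\{i,j\}}\beta_j-\sum_{(j,i):\,\ell\notin\{i,j\}}\beta_ja_{ji}\le m .
\end{equation}
If $a\le m$ and every $c_\ell\ge\sigma$, then $\sum_\ell(c_\ell-\sigma)d_\ell\ge-(m-\sigma)\Delta(A)$, and so
\begin{equation}\label{eq:target}
V\,\Gamma_R(S,A)\ge\sigma\Delta(S)-3m\Delta(A).
\end{equation}
Because $V\ge1$, the lemma follows once \eqref{eq:target} holds with some $\sigma\ge1/\Lambda$.

\paragraph{Case (a).} We have $V-v_j\ge v(J)+\sigma V(S\cap A)$ and $v(J)\le m(1-\sigma)V(S\cap A)$. Hence
\[
a\le m\cdot\frac{m(1-\sigma)}{m(1-\sigma)+\sigma}\le m-\sigma .
\]
Thus $c_\ell\ge m-a\ge\sigma$ for all $\ell$, which gives \eqref{eq:target}.

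\paragraph{Case (b).} Take $\sigma=1/(6m)$ and note that $\beta_j\ge1-1/(6m)$. If $v(J)=0$, then $a=0$ and all $c_\ell\ge5/6$, so we are done. Otherwise let $b_j=v_j/v(J)$. Since $v_j\le1$, we have $V-v_j\ge v(S)$ and so $a_{ji}\le b_j$. Therefore
\[
a\le m,\qquad c_i\ge m-\tfrac16-(m-1)=\tfrac56\quad(i\in I),\qquad c_j\ge m-\tfrac16-a\ge-\tfrac16\quad(j\in J).
\]

\emph{Suppose first that $u>3\Delta(A)$.} Let $o$ be a lowest-reward item of $A$. By \eqref{eq:DeltaA}, $y_o>2u/3>0$ and $y_j<4u/3$ for $j\in J$. Since $r_j\ge r_o>\lambda$, it follows that $v_j\le2v_o$ for all $j\in J$. If $o\in S$, then
\[
a\le \frac{m\,v(J)}{v(J)+v_o}\le\frac{2m^2}{2m+1}\le m-\tfrac13 .
\]
If $o\in I$, then $a_{jo}\le b_j/2$ and $a\le m-\frac12$. Either way all $c_\ell\ge1/6$, and \eqref{eq:target} holds.

\emph{Suppose now that $u\le3\Delta(A)$.} For $j\in J$ write $d_j=h_j+d_j'$, where $h_j=v_j(\lambda-r_j)_+$ and $d_j'=u-(y_j)_+$. Because the $b_j$ sum to $1$,
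\[
\frac{c_j}{m}\ge\beta_j-\sum_{j'\ne j}\beta_{j'}b_{j'}=\sum_{j'}b_{j'}(\beta_j-\beta_{j'})+\beta_jb_j .
\]
Let $U$ be an initial segment of $J$ in increasing order of reward. Multiply by $b_j$ and sum over $j\in U$. The pairs inside $U$ cancel, so
\[
\sum_{j\in U}\frac{b_jc_j}{m}\ge\frac{b(U)(1-b(U))}{6m^2}+\frac56\cdot\frac{b(U)^2}{m}\ge\frac{b(U)}{6m^2}.
\]
That is, $\sum_{j\in U}v_j(c_j-\sigma)\ge0$. The function $j\mapsto(\lambda-r_j)_+$ is a nonnegative combination of indicators of initial segments. Hence $\sum_j(c_j-\sigma)h_j\ge0$.

If $d_j'\ge0$, then $d_j'\le u$ and $(c_j-\sigma)d_j'\ge-u/3\ge-\Delta(A)$. If $d_j'<0$, then $d_j'=d_j$ and $(c_j-\sigma)d_j'\ge-(m-\sigma)(d_j)_-$. For $i\in I$ we have $(c_i-\sigma)d_i\ge-(m-\sigma)(d_i)_-$. Altogether $\sum_\ell(c_\ell-\sigma)d_\ell\ge-(2m-\sigma)\Delta(A)$, and \eqref{eq:lin} again gives \eqref{eq:target}. \qed

\subsection{Proof of Lemma~\ref{lem:stationary}}
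Given the rule's randomness, $Y\in[0,1]$ has mean $R(S)$. So \eqref{eq:D} gives the formula for $\E g_\pi$. By \eqref{eq:drift} and stationarity, $\E_{\pi\sim P_c}\E_{S\sim\nu_c}\Gamma_R(S,A_\pi)=0$, which gives (ii). Taking $f=1$ in \eqref{eq:D} shows $\E D_\pi=0$. Hence (iii) holds with $s_\pi^2=(1+\Lambda^2\E D_\pi^2)/p(c)$, and each cell contributes at most $1+\Lambda^2\Xi$ to $\sum_\pi p_\pi s_\pi^2$. \qed

\subsection{Proof of Lemma~\ref{lem:reuse}}
Fix a cell. Write $w_\pi(j,i)=\one[j\notin A_\pi,\ i\in A_\pi]$ and $\bar w=\E_{\pi\sim P_c}w_\pi$.

\paragraph{Paths.} Store the current set in $K$ labelled slots. A \emph{move} $(A,k,i)$ is drawn by taking $A=A_\pi$ with $\pi\sim P_c$, a uniform slot $k$, and a uniform item $i\in A$. Let $j$ be the item in slot $k$. The move is \emph{effective} if $j\notin A$ and $i$ is absent, and in that case it replaces $j$ by $i$. Otherwise it does nothing. Forgetting the labels gives the chain of Section~\ref{sec:chain}. Choose a stationary distribution of the labelled chain, supported on states reachable from a labelling of some $A_\pi$, and let $\nu_c$ be its projection.

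A \emph{path} $\omega$ of length $H$ consists of a stationary initial state and $H$ independent moves. Its final set $S(\omega)$ has law $\nu_c$ for every $H$. The \emph{footprint} of a step, effective or not, is its triple $(k,j,i)$. Two triples \emph{touch} if they share the slot or an item.

A triple $e=(k,j,i)$ is \emph{active} for $\omega$ if the final state has $j$ in slot $k$ and does not contain $i$. We identify it with the swap $(j,i)$. Let $\tau_e(\omega)$ be one plus the length of the longest suffix of $\omega$ whose footprints do not touch $e$. Step $t$, with footprint $e_t$, is \emph{exposed} if it is effective and no later footprint touches $e_t$.

Deleting an exposed step $t$ gives a path $\omega^{-t}$ in which all other steps keep their footprints and effects. Indeed, the two runs differ only in one slot and in the membership of two items, and no later step examines these. So $e_t$ is active for $\omega^{-t}$, and $S(\omega)=S(\omega^{-t})^{e_t}$.

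Conversely, let $e=(k,j,i)$ be active for a path $\omega'$. Throughout the suffix that does not touch $e$, item $j$ is in slot $k$ and $i$ is absent. Inserting a move $(A,k,i)$ with $j\notin A$ and $i\in A$ at any of the last $\tau_e(\omega')$ positions therefore creates an exposed step with footprint $e$. These two operations are inverse to each other. The moves that may be inserted have total probability $\bar w(e)/K^2$.

\paragraph{The estimator.} Define
\[
X_{\pi,t}(\omega)=\one[t\text{ is exposed}]\cdot\frac{K^2w_\pi(e_t)}{\bar w(e_t)\,\tau_{e_t}(\omega^{-t})},\qquad X_\pi=\sum_tX_{\pi,t}.
\]
Let $\omega$ and $\omega'$ be random paths of lengths $H\ge1$ and $H-1$. The correspondence above gives, for every function $\varphi$,
\begin{equation}\label{eq:mecke}
\E\sum_tX_{\pi,t}(\omega)\,\varphi(\omega^{-t},e_t)=\E\sum_{e\text{ active for }\omega'}w_\pi(e)\,\varphi(\omega',e).
\end{equation}
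Take $H=K$, offer $S=S(\omega)$, and set $D_\pi=X_\pi-m^2$, where $m=|S\setminus A_\pi|$. Exactly $m^2$ active triples have $w_\pi=1$. So \eqref{eq:mecke} with $\varphi(\omega',e)=f(S(\omega')^e)$ gives the identity in \eqref{eq:D}.

\paragraph{Second moment.} A swap with $w_\pi=1$ lowers $m$ by one, so \eqref{eq:mecke} gives $\E[X_\pi m^2]=\E[m^2(m-1)^2]$ for every positive path length.

The footprints of two exposed steps do not touch. Deleting one of them thus leaves the other exposed and does not increase its $\tau$. For exposed $t$, this means $\sum_{t'\ne t}X_{\pi,t'}(\omega)\le X_\pi(\omega^{-t})$. Applying \eqref{eq:mecke} with $\varphi(\omega',e)=X_\pi(\omega')$ gives
\[
\E\sum_{t\ne t'}X_{\pi,t}X_{\pi,t'}\le\E[m^2(m-1)^2].
\]
Consequently,
\[
\E D_\pi^2\le\E\sum_tX_{\pi,t}^2+\E[m^4-m^2(m-1)^2]\le\E\sum_tX_{\pi,t}^2+2K^3 .
\]
One more use of \eqref{eq:mecke}, averaged over $\pi\sim P_c$, bounds the first term by $K^2\,\E\sum_{e\text{ active}}1/\tau_e(\omega')$.

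The active triples form a $K\times N$ grid, in which a slot or an item lies in a single row or column. Each step therefore touches at most $3N$ of them. So for each $s<K$, at most $3N$ active triples have $\tau_e=s$, and the remaining ones have $\tau_e=K$. The sum is at most $3N\sum_{s<K}1/s+N\le4N\log(eK)$. Since $K\le N$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:minimal}}
Group the policies by the two lowest-reward real items of $A_\pi$. A policy with fewer than two real items is grouped only with policies recommending the same set. This gives $L\le2N^2$ cells.

Let $A=A_{\pi^\star}$, and let $S$ be in the support of $\nu_c$ for the cell of $\pi^\star$. If $A$ has fewer than two real items, then $S=A$. Otherwise its two lowest-reward real items $o,o'$ lie in $S\cap A$. Put $y_i=v_i(r_i-\lambda)$ as before. Minimality gives $y_o,y_{o'}>0$. A real item $j\in S\setminus A$ has $r_j\ge\max\{r_o,r_{o'}\}$ by the choice of the cell, and $y_j\le\min\{y_o,y_{o'}\}$ by the optimality of $A$. Hence $v_j\le\min\{v_o,v_{o'}\}\le V(S\cap A)/2$.

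So Lemma~\ref{lem:exchange}(a) applies to $\pi^\star$ with $\Lambda=2$ and $\gap(A)=0$. Lemmas~\ref{lem:hedge}, \ref{lem:stationary} and~\ref{lem:reuse} finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:crit}}
Use tilted weights and $\Lambda=6K$. Whenever Lemma~\ref{lem:exchange}(b) applies, its error term is at most $\alpha\cdot\gap(A)$ with $\alpha=36K^3$.

\paragraph{First rule.} Use the stationary rule with the one-step estimator, grouping policies by the lowest-reward item of the padded set $A_\pi$. There are at most $2N$ cells, and Lemma~\ref{lem:exchange}(b) applies within each. By Lemma~\ref{lem:stationary}, the rule is $(\alpha,\order(K^5N^2))$-valid.

\paragraph{Second rule.} Sort the policies by decreasing $\min_{i\in A_\pi}r_i$. Lay them out on $(0,1]$ in this order, as consecutive intervals of lengths $p_\pi$. Put
\[
\delta=\frac1{2\Lambda K^2},\qquad L=\Big\lceil\frac{\log T}{\log(1+\delta)}\Big\rceil,\qquad t_k=(1+\delta)^{k-L},\qquad \ell_k=t_k-t_{k-1}=\delta t_{k-1}.
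\]
Block $0$ is $(0,t_0]$, where $t_0\le1/T$, and block $k\in[L]$ is $(t_{k-1},t_k]$. Let $P_k$ be the law of the policy at a uniform point of block $k$.

Let $S_0$ be the recommendation of the first policy. For $k\in[L]$, obtain $S_k$ from $S_{k-1}$ by one step of the chain of $P_k$, with one-step weights $X_\pi^{(k)}$. Every item of $S_{k-1}$ comes from a policy that meets an earlier block. So Lemma~\ref{lem:exchange}(b) applies to $S_{k-1}$ and each policy in the support of $P_k$.

Set $q_0=t_0/2+\ell_1$, $q_k=\ell_{k+1}-\ell_k/2$ for $0<k<L$, and $q_L=t_{L-1}/2$. These numbers sum to $1$, and $\min\{q_{k-1},q_k\}\ge\ell_k/2$ for $k\in[L]$. Draw $k^\ast\sim q$ independently and offer $S=S_{k^\ast}$. Define $g_{\pi,0}=1$ and
\[
g_{\pi,k}=Y\bigg(\one[k^\ast=k-1]\,\frac{1-\Lambda Z_\pi(S_{k-1})}{q_{k-1}}+\one[k^\ast=k]\,\frac{\Lambda X_\pi^{(k)}}{q_k}\bigg).
\]
Let $g_\pi$ be the average of the $g_{\pi,k}$, weighted by the fraction of the interval of $\pi$ that lies in block $k$.

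By \eqref{eq:onestep}, $\E g_{\pi,k}=\E[R(S_{k-1})+\Lambda\Gamma_R(S_{k-1},A_\pi)]$ for $k\ge1$, which gives (i). Let $\rho_k=\E R(S_k)$. By \eqref{eq:drift} and the identity $\Lambda K^2\ell_k=t_{k-1}/2$,
\[
\sum_\pi p_\pi\E g_\pi=t_0+\sum_{k=1}^L\Big(\ell_k\rho_{k-1}+\frac{t_{k-1}}2(\rho_k-\rho_{k-1})\Big)=t_0(1-\rho_0)+\sum_{k=0}^Lq_k\rho_k ,
\]
which gives (ii). For (iii), let $s_\pi^2$ be the same weighted average of the $\E g_{\pi,k}^2$, computed with $Y$ replaced by $1$. Jensen's inequality gives $\E g_\pi^2\le s_\pi^2$, and by \eqref{eq:onestep},
\[
\sum_\pi p_\pi s_\pi^2\le t_0+\sum_{k=1}^L\ell_k\Big(\frac{\Lambda^2K^4}{q_{k-1}}+\frac{\Lambda^2K^3N}{q_k}\Big)\le1+4L\Lambda^2K^3N=\order(K^8N\log T).
\]
Apply Lemma~\ref{lem:hedge} to the rule with the smaller $W$. \qed

\section{Omitted Details in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:embed}}

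\paragraph{Neutral customers.} Call $v\in[0,\vb]^N$ \emph{neutral} if every set in $\calS_0$ is optimal for it. For small $\lambda>0$, and then small $u>0$, define
\begin{equation}\label{eq:neutral}
v_j=\frac{u}{r_j-\lambda}\quad(j\ne h),\qquad v_h=\frac{\lambda-(K-1)u}{1-\lambda}.
\end{equation}
Then $v\in(0,\vb]^N$, $v_j(r_j-\lambda)=u$ for $j\ne h$, and $v_h(1-\lambda)>u$. So the optimal reward is $\lambda$, and the optimal sets are exactly those in $\calS_0$. For $S\in\calS_0$,
\[
V(S)=\frac{1+uC_S(\lambda)}{1-\lambda},\qquad C_S(\lambda)=\sum_{j\in S\setminus\{h\}}\frac{1-r_j}{r_j-\lambda}>0 .
\]

Consider arrays $\varphi(S,i)$ indexed by $S\in\calS_0$ and $i\in S\cup\{0\}$. Let $\mathcal W$ be the space of arrays for which $\sum_i\varphi(S,i)$ and $\sum_ir_i\varphi(S,i)$ do not depend on $S$. We claim that the arrays $\mu_i(S,v)$, with $v$ of the form \eqref{eq:neutral}, span $\mathcal W$.

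They lie in $\mathcal W$. Let $g$ be an array orthogonal to all of them. Write $g(S,i)=a_S+w_Sr_i+g'(S,i)$ with $g'(S,0)=g'(S,h)=0$, and put $B_S(\lambda)=\sum_{j\in S\setminus\{h\}}g'(S,j)/(r_j-\lambda)$. Orthogonality reads
\[
\sum_S(a_S+w_S\lambda)+(1-\lambda)\sum_S\frac{uB_S(\lambda)}{1+uC_S(\lambda)}=0 .
\]
The rational functions $C_S$ have different sets of poles, so their values are distinct for all but finitely many $\lambda$. For such $\lambda$, the left side is a rational function of $u$ that vanishes on an interval. Its residue at $u=-1/C_S(\lambda)$ must vanish, so $B_S(\lambda)=0$. The $r_j$ are distinct, so $g'=0$. Then $\sum_Sa_S=\sum_Sw_S=0$, and $g$ is orthogonal to all of $\mathcal W$. This proves the claim.

\paragraph{The instances.} Fix a finite family $\mathcal V$ of vectors \eqref{eq:neutral} whose arrays span $\mathcal W$. Let $\calD_0$ spread mass $1/2$ uniformly on $\mathcal V$, and put mass $1/2$ on the neutral vector with $v_h=b$ and all other values zero. For a plant $\theta$, the array
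\[
(1-G_\theta(S))\big(\one[i=h]-\one[i=0]\big)-\int\mu_i(S,v)\,dM_\theta(v)
\]
lies in $\mathcal W$: its two sums are $-\int dM_\theta$ and $1-\int\lambda\,dM_\theta$. So it equals $\int\mu_i(S,v)\,dM'_\theta(v)$ for a signed measure $M_\theta'$ on $\mathcal V$, and $M_\theta+M_\theta'$ has total mass zero.

For small $\varepsilon$, that is, for large $T$, the measure $\calD_\theta=\calD_0+\varepsilon(M_\theta+M'_\theta)$ is therefore a probability distribution. Moreover the following hold, with constants $c_0,C_0>0$ that do not depend on $T$.
\begin{itemize}
\item Let $S\in\calS_0$. Its expected gap is $0$ under $\calD_0$ and $\varepsilon G_\theta(S)$ under $\calD_\theta$. The two purchase laws differ only by a transfer of mass $\varepsilon(1-G_\theta(S))$ from $0$ to $h$. Both outcomes have probability at least $b/4$ under $\calD_0$, and at least $b/8$ under $\calD_\theta$. Bounding by the chi-squared divergence, the KL divergence is at most $16\varepsilon^2(1-G_\theta(S))^2/b$.
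\item Let $S\notin\calS_0$. The vectors in $\mathcal V$ give it expected gap at least $c_0\ge\varepsilon$ under both distributions. They also give every outcome positive probability, so the KL divergence is at most $C_0\varepsilon^2$.
\end{itemize}
Present the contexts in consecutive blocks of $T'$ rounds. Independently for each block, use $\calD_0$ with probability $1/2$, and otherwise use $\calD_\theta$ with a uniform $\theta$. Use $\calD_0$ in any leftover rounds. The bound on $\App$ holds for every such draw.

\paragraph{Regret in one block.} Earlier blocks act as independent randomness. It suffices to show that the block's regret is at least $\varepsilon T'/4$, either under $\calD_0$ or on average over $\theta$.

Suppose it is smaller under $\calD_0$. Then the expected number of offers outside $\calS_0$ under $\calD_0$ is at most $\varepsilon T'/(4c_0)$. Compare two laws of the pair ($\theta$, history): $\mathbb P_0$, where the history is generated by $\calD_0$ independently of $\theta$, and $\mathbb P_1$, where it is generated by $\calD_\theta$. By the chain rule,
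\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{16\varepsilon^2\chi T'}{b}+\frac{C_0\varepsilon^3T'}{4c_0}=\frac1{16}+o(1)\le\frac18 .
\]
By Pinsker's inequality, the total variation distance is at most $1/4$. Under $\mathbb P_0$, Markov's inequality bounds the probability of $\{S_t\in\calS_0,\ G_\theta(S_t)<1/2\}$ by $4\chi\le1/4$. Under $\mathbb P_1$ it is therefore at most $1/2$. Outside this event the expected gap of $S_t$ is at least $\varepsilon/2$. So each round contributes at least $\varepsilon/4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $k=K-1$, $n=N-1$ and $c=(1+b)/b$. Let $A$ be uniform on $\calS_0$. For $S\in\calS_0$ let $z=|S\setminus A|$. The overlap $k-z$ is hypergeometric, with mean $k^2/n$ and variance at most $k^2/n$.

We use two customers, both with $v_h=b$. The first values the items outside $A$ at $b$, and those in $A\setminus\{h\}$ at $0$. The second does the opposite. If all rewards other than $r_h$ are zero, their gaps are
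\[
\frac1c\cdot\frac{z}{z+c}\qquad\text{and}\qquad\frac1c\cdot\frac{k-z}{k-z+c}.
\]
We compute with these expressions. Giving those items distinct tiny positive rewards, as Lemma~\ref{lem:embed} requires, changes the gaps arbitrarily little and keeps $A$ exactly optimal for the first customer.

\paragraph{Part (a).} Use only the first customer. Let $\bar z=\E z\ge k/2$, and choose its mass so that
\[
G(S)=\frac{z(\bar z+c)}{\bar z(z+c)},\qquad |1-G(S)|=\frac{c\,|z-\bar z|}{\bar z(z+c)}\le1 .
\]
The event $z\ge k/4$ contributes at most $64c^2\,\mathrm{Var}(z)/k^4\le64c^2/(k^2n)$ to $\E(1-G(S))^2$. For the event $z<k/4$, take a union bound over one common item of $S\setminus\{h\}$ and $A$, and apply Hoeffding's inequality for sampling without replacement to the other $k-1$ items. This bounds its probability by $(k^2/n)\cdot\order(e^{-k/8})=\order(1/(k^2n))$. Hence $\E(1-G(S))^2\le\chi_0:=C_1/(K^2N)$, where $C_1\ge1$ depends only on $b$.

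Let $\Theta$ consist of $N^7$ independent draws of $A$. For a fixed $S$, the empirical mean of $(1-G(S))^2$ exceeds $2\chi_0$ with probability at most $\exp(-2N^7\chi_0^2)\le e^{-2N}$. By a union bound, some list works for all $S$. After perturbing the rewards, Lemma~\ref{lem:embed} applies with $\chi=3\chi_0$, which is at most $1/16$ for $N\ge N_0$. Take $d=\lfloor\log Q/(7\log N)\rfloor$. Then $|\Pi|\le Q$, $\App=0$, and $\Reg=\Omega(\sqrt{dT/\chi})$, as claimed.

\paragraph{Part (b).} Let $\Theta$ list all $A\in\calS_0$. Use both customers, with masses chosen so that
\[
G(S)=\frac{k+c}{k}\Big(\frac z{z+c}+\xi\,\frac{k-z}{k-z+c}\Big),\qquad \xi=\frac{c(1+c)}{(k+c)(k+c-1)}\le1 .
\]
Then $G(A)=\xi=\order(1/K^2)$ and $0\le G\le2$. Also $G(S)=1$ when the overlap $k-z$ is $0$ or $1$. The overlap is at least $2$ with probability at most $k^4/(2n^2)$.

After perturbing the rewards, Lemma~\ref{lem:embed} applies with $d=1$ and $\chi=k^4/n^2\le1/16$. It gives $\Reg\ge\varepsilon T/8$ and $\App\le2\xi\varepsilon T$. If $\alpha\le1/(32\xi)$, it follows that $\gamma\ge\varepsilon\sqrt T/16=\Omega(N/K^2)$. \qed

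\subsection{Proof of Lemma~\ref{lem:flat}}
For a function $\phi$ of binary variables and a finite set $U$, let $\phi[U]$ be the coefficient of $\prod_{a\in U}(1-z_a)$ in its multilinear expansion. Equivalently, at a point whose zeros form the finite set $Z$, the value of $\phi$ is $\sum_{U\subseteq Z}\phi[U]$. Put $l=2q$.

\paragraph{Step 1: an interior point.} Let $\calC$ be the convex cone of arrays $(\phi[U])_{U\subseteq[l],\,|U|\le q}$ of $\kappa$-logit functions of $l$ variables. We show that the array $\phi^\circ[U]=1/\binom l{|U|}$ lies in the interior of $\calC$.

For $V\ge1/\kappa$ and $J\subseteq[l]$, the function $\psi_{J,V}=1/(V+\sum_{a\in J}z_a)$ is $\kappa$-logit. If $|J|=n$, $U\subseteq J$ and $|U|=s$, taking finite differences gives $\psi_{J,V}[U]=s!/\prod_{t=0}^s(V+n-t)$. All other coefficients vanish. The functions $\psi_{J,1}$ with $|J|\le q$ thus form a triangular basis, so $\calC$ spans the whole space.

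For $q\le n\le l$, let $\psi_{n,V}$ be the average of $\psi_{J,V}$ over $|J|=n$. For $|U|=s\le q$,
\[
\psi_{n,V}[U]=\phi^\circ[U]\cdot\frac{n(n-1)\cdots(n-s+1)}{\prod_{t=0}^s(V+n-t)} .
\]
At $V=1$ this equals $\phi^\circ[U]/(n+1)$, so $\phi^\circ\in\calC$. Its derivative in $V$ at $V=1$ is $-\frac{\phi^\circ[U]}{n+1}\sum_{t=0}^s\frac1{n+1-t}$.

Suppose $\phi^\circ$ is not an interior point. Then some nonzero linear functional $\Phi$ is nonnegative on $\calC$ and vanishes at $\phi^\circ$. Since $\calC$ spans the space, $\Phi$ is positive somewhere on $\calC$. Averaging over permutations of $[l]$ preserves these properties, so we may assume $\Phi(\phi)=\sum_{s=0}^q\Phi_s\sum_{|U|=s}\phi[U]$.

The function $V\mapsto\Phi(\psi_{n,V})$ vanishes at $V=1$. Because $\kappa>1$, it is nonnegative on \emph{both} sides of $1$. Its derivative there is therefore zero:
\[
\sum_{t=0}^q\frac{\Phi_t+\dots+\Phi_q}{n+1-t}=0\qquad\text{for }n=q,\dots,2q .
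\]
The matrix of this system is a Cauchy matrix and so is nonsingular. Hence $\Phi=0$, a contradiction. Fix $\delta\in(0,1)$ such that $\calC$ contains every array whose entries are within factors $1\pm\delta$ of those of $\phi^\circ$.

\paragraph{Step 2: exact cancellation on the integers.} Index the variables by $\mathbb Z$. For parameters $\vartheta\in(0,1)$ and $\gamma_0>0$, let $w_j=e^{-\gamma_0|j|}$, and let $\rho_j(a)=(1-\vartheta)\vartheta^{a-j-1}$ be the geometric distribution on $a>j$. Define
\begin{equation}\label{eq:rec}
W_q(j)=q!\,w_j,\qquad W_{s-1}(j)=(1-\vartheta)\sum_{t\ge1}\vartheta^{st-1}W_s(j-t)\quad(s=q,\dots,1).
\end{equation}
We have $e^{-\gamma_0t}\le w_{j-t}/w_j\le e^{\gamma_0t}$. Also $(1-\vartheta)\sum_{t\ge1}\vartheta^{st-1}e^{\pm\gamma_0t}$ tends to $1/s$ when first $\gamma_0\to0$ and then $\vartheta\to1$. So by taking $\vartheta$ close to $1$ and then $\gamma_0$ small, we can make all ratios $W_s(j)/(s!\,w_j)$ as close to $1$ as we wish, uniformly in $j$.

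Draw $l$ independent indices from $\rho_j$, and let $J$ be the set of indices drawn. For a set $U$ of $s\le q$ indices above $j$, let $P_j(U)=\Pr[|J|=l,\ U\subseteq J]$. Every atom of $\rho_j$ has mass at most $1-\vartheta$, so
\[
1-l^2(1-\vartheta)\le\frac{P_j(U)}{s!\binom ls\prod_{a\in U}\rho_j(a)}\le1 .
\]
We can therefore fix $\vartheta$ and $\gamma_0$ so that all the numbers
\begin{equation}\label{eq:coef}
\frac{W_{|U|}(j)\prod_{a\in U}\rho_j(a)}{w_jP_j(U)}
\end{equation}
are within factors $1\pm\delta$ of $1/\binom l{|U|}$.

By Step 1, for each $j$ and each $l$-set $J$ above $j$, there is a $\kappa$-logit function $\phi_{j,J}$ of the variables in $J$ with coefficients \eqref{eq:coef} for $U\subseteq J$, $|U|\le q$. Its value at the all-ones point is $\phi_{j,J}[\emptyset]\le2$, so $\phi_{j,J}\le2(1+\kappa l)$ everywhere. Put
\[
\bar\phi_j=w_j\,\E\big[\one[|J|=l]\,\phi_{j,J}\big],\qquad F(z)=\sum_{j\in\mathbb Z}z_j\bar\phi_j(z).
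\]
The series converges uniformly and $F$ is bounded. For $U$ above $j$ with $|U|\le q$, we have $\bar\phi_j[U]=W_{|U|}(j)\prod_{a\in U}\rho_j(a)$.

Now let $1\le|U|=s\le q$ and $j=\min U$. We have $\rho_{j-t}(j)=(1-\vartheta)\vartheta^{t-1}$, and $\rho_{j-t}(a)=\vartheta^t\rho_j(a)$ for $a>j$. By \eqref{eq:rec},
\begin{align*}
F[U]&=\sum_{t\ge1}\bar\phi_{j-t}[U]-\bar\phi_j[U\setminus\{j\}]\\
&=\Big((1-\vartheta)\sum_{t\ge1}\vartheta^{st-1}W_s(j-t)-W_{s-1}(j)\Big)\prod_{a\in U\setminus\{j\}}\rho_j(a)=0 .
\end{align*}
So $F$ equals $F[\emptyset]=\sum_jW_0(j)>0$ at every point with at most $q$ zeros.

\paragraph{Step 3: truncation.} Write $m=2m'+1$, and keep only the finitely many terms $(j,J)$ with $\{j\}\cup J\subseteq[-m',m']$. The discarded terms sum to at most
\[
2(1+\kappa l)\Big(\sum_{|j|>m'/2}w_j+l\,\vartheta^{m'/2}\sum_jw_j\Big),
\]
which is exponentially small in $m$. Divide by $F[\emptyset]$ and relabel the variables. \qed

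\subsection{Proof of Theorem~\ref{thm:threshold}}
Apply Lemma~\ref{lem:flat} with $\kappa=\sqrt{\vb}$ and $q=2p+1$. For large $n$, let $m=\order(\log n)$ be the least positive odd integer with $Ce^{-\gamma m}\le n^{-q}$, and let $f$ be the resulting function. Besides $h$, take $m$ levels of $n$ items each, so that $N=mn+1$. Let $K=N-m$.

A plant $\theta=(\theta_1,\dots,\theta_m)$ picks one item from each level, and $A_\theta$ consists of all other items. With one context, $\log|\Pi|=m\log n=\order(\log^2N)$. For $S\in\calS_0$ put $z_a=\one[\theta_a\in S]$.

Let $\lambda_0=1-1/\kappa$, and let $\zeta>0$ be small. Give the items of level $a$ distinct rewards $r$ with $\zeta^{2a}\le\lambda_0-r\le(1+\zeta)\zeta^{2a}$. To a term $z_j/(1+\sum_{a>j}c_az_a)$ of $f$, associate the customer
\[
v_h=\kappa-1,\qquad v_{\theta_j}=\zeta,\qquad v_{\theta_a}=\kappa c_a\quad(a>j),\qquad v_i=0\ \text{ otherwise}.
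\]
All these values are at most $\kappa^2=\vb$. Item $h$ alone earns $\lambda_0$, and all other rewards are below $\lambda_0$. So the optimal reward is $\lambda_0$, and $A_\theta$ is optimal. For $S\in\calS_0$, as $\zeta\to0$,
\[
\gap(S)=\frac{\sum_az_av_{\theta_a}(\lambda_0-r_{\theta_a})}{V(S)}=\frac{\zeta^{2j+1}}{\kappa}\bigg(\frac{z_j}{1+\sum_{a>j}c_az_a}+\order(\zeta)\bigg).
\]
Let $M_\theta$ give this customer mass $\kappa\zeta^{-2j-1}$ times the coefficient of the term in $f$. Then $G_\theta(A_\theta)=0$. There are finitely many terms, so for small $\zeta$ we have $|G_\theta(S)-f(z)|\le n^{-q}$ for all $\theta$ and all $S\in\calS_0$.

A set $S\in\calS_0$ omits exactly $m$ items. For uniform $\theta$, the events $\{z_a=0\}$ are independent and their probabilities sum to $m/n$. So $z$ has more than $q$ zeros with probability at most $(m/n)^{q+1}$. For large $n$, therefore,
\[
\E_\theta(1-G_\theta(S))^2\le4n^{-2q}+(C+2)^2(m/n)^{q+1}\le n^{-q}.
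\]
Lemma~\ref{lem:embed} with $d=b=1$ and $\chi=n^{-q}$ gives an instance with $\App=0$ and $\Reg\ge n^{p+1/2}\sqrt T/128$. Since $N=\order(n\log n)$, this exceeds $N^p\sqrt T$ for large $n$. \qed

\end{document}
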